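# The *relativistic* Hopfield network: a Lee–Yang circle theorem and its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relativistic Hopfield network has many-body couplings of both signs, so the Lee–Yang circle theorem does not apply to it. We ask whether the conclusion of that theorem survives for $N\to\infty$ neurons storing a fixed number $P$ of random patterns, in a complex field along one pattern. We find a sharp inverse temperature $\beta_*\in(1/4,1/e]$, independent of $P$. For $\beta<\beta_*$, a positive fraction of the $N$ zeros stays away from the unit circle. For $\beta>\beta_*$, $\beta\ne1$, all zeros lie exactly on the circle with probability tending to one if $P\le2$. If $P\ge3$, the number of exceptions in this range is $O(\sqrt N)$ in probability, and we compute its random leading coefficient. In contrast, the classical network with $P\ge3$ has a positive fraction of its zeros off the circle at every temperature, with asymptotic probability at least $1-1/P$.

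## I. Introduction: a glance at the zeros of Hopfield networks

Associative memories with many-body couplings are now widely studied, and it is natural to ask which structural properties of pairwise systems they retain. The *relativistic* network of Barra, Beccaria and Fachechi [1] replaces Hopfield's quadratic cost function by a square root, whose expansion alternates attractive and repulsive terms. Agliari, Barra and Notarnicola [2] established its thermodynamic limit and argued that, despite these terms, it has an ordinary continuous transition at $\beta=1$.

A much finer test of ferromagnetic behaviour is the circle theorem. Here we ask whether the relativistic network, cued by one of its patterns, passes that test.

The rest of this section recalls earlier work and fixes the setting. In Sec. II we find the threshold and the free energy in a complex field. In Sec. III we count the zeros that miss the circle and compare with the classical network. Sec. IV contains our conclusions, and Appendix A states three standard tools.

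### A. The circle theorem in a nutshell

Lee and Yang [3] proved that, for ferromagnetic pair couplings, all zeros of the partition function lie on the unit circle of the fugacity plane. The many-body extensions in [4, 5] require each interaction to favour alignment sufficiently. Ruelle [6] proved that only ferromagnetic pair interactions have the multivariate Lee–Yang property at all temperatures. His theorem concerns a fixed volume and does not locate a threshold as $N\to\infty$.

The closest work is Kabluchko's [7]. It determines the complex-field free energy and the limiting law of the zeros for the Curie–Weiss model, where the circle theorem is available from the start. Like him, we use saddle points given by a fixed point in a half-plane. The idea that two mirror-symmetric phases force zeros exactly onto the circle is that of the local Lee–Yang theorem of [8]. The random weights in Sec. III B are analogues of Külske's metastate weights [9]. We know of no earlier rigorous result on the zeros of the relativistic network, or of the classical one with $P\ge3$.

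### B. The statistical mechanical setting

Fix $P\ge1$ and $\beta>0$. The entries $\xi_i^\mu=\pm1$ are independent and uniform, the neurons are $\sigma_i=\pm1$, and the Mattis overlaps are $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$.

**Definition 1.** For $h=x+i\theta\in\mathbb C$, the relativistic and classical partition functions are
$$Z_N(h)=\sum_\sigma e^{\beta N\sqrt{1+\mathbf m^2}+hNm_1},\qquad Z^{\rm c}_N(h)=\sum_\sigma e^{\beta N\mathbf m^2/2+hNm_1}.$$
The function $Q_N=e^{-Nh}Z_N$ is a polynomial of degree $N$ in $\lambda=e^{-2h}$. We write $K_N$ for the number of its zeros with $|\lambda|\ne1$, counted with multiplicity, and define $K_N^{\rm c}$ likewise.

The unit circle corresponds to the axis $x=0$. Since $Z_N(-\bar h)=\overline{Z_N(h)}$, zeros off this axis come in mirror pairs.

After the changes $\sigma_i\to\xi_i^1\sigma_i$ and $\xi_i^\mu\to\xi_i^1\xi_i^\mu$, we may assume $\xi_i^1=1$. The partition functions then depend on the patterns only through the frequencies $p_a$ of the vectors $a\in\{\pm1\}^P$, $a_1=1$, among $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. Almost surely $p_a\to\bar p_a=2^{1-P}$, and we always work with such a sequence. Note that $\sum_a\bar p_aa_\mu a_\nu=\delta_{\mu\nu}$.

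**Definition 2.** With $R=N\sqrt{1+\mathbf m^2}$, we split $Z_N=Z_N^+-Z_N^-$, where
$$Z_N^+=\sum_\sigma2\cosh(\beta R)\,e^{hNm_1},\qquad Z_N^-=\sum_\sigma e^{-\beta R}e^{hNm_1}.$$

The term $Z_N^-$ carries the other branch of the relativistic square root. It is irrelevant for real fields, but it is responsible for the threshold.

## II. Existence of a threshold for the circle theorem

### A. The positive branch

Choose an odd $d=2n+3\ge P+1$, $n\ge0$, and let $d\omega$ be the uniform probability on the unit sphere of $\mathbb R^d$, with coordinates $\omega_0,\dots,\omega_{d-1}$. Kirchhoff's formula for the wave equation, which can be checked on power series, reads
$$2\cosh(\beta|\mathbf v|)=\mathcal D\int e^{\beta\omega\cdot\mathbf v}d\omega,\qquad \mathcal D=\tfrac{2}{(d-2)!!}\,\partial_\beta(\beta^{-1}\partial_\beta)^n\beta^{d-2}.$$
Taking $\mathbf v=N(1,\mathbf m,0)$ and writing $a\cdot\omega=\sum_{\mu=1}^Pa_\mu\omega_\mu$, we obtain
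$$Z_N^+=\int\mathcal De^{NF(\omega)}d\omega,\qquad F(\omega)=\beta\omega_0+\sum_ap_a\ln2\cosh(h+\beta a\cdot\omega).\tag{1}$$
The integrand is entire in $\omega$. We may therefore replace $\omega$ in it by its *boost*
$$\Lambda_\eta\omega=(c\omega_0-is\omega_1,\ c\omega_1+is\omega_0,\ y),\qquad c=\cosh\eta,\quad s=\sinh\eta,$$
where $y=(\omega_2,\dots,\omega_{d-1})$. Indeed, the resulting integral is entire in $\eta$, and it is constant for imaginary $\eta$ by rotation invariance.

**Definition 3.** For $z=\varphi+i\eta$, set
$$f(z)=\beta\cos z+\ln2\cosh(h+\beta\sin z),\qquad \Gamma(\eta)=\max_\varphi\operatorname{Re}f(\varphi+i\eta),\qquad \alpha^+(h)=\min_\eta\Gamma(\eta).$$
Thus $f(z)=F(\Lambda_\eta(\cos\varphi,\sin\varphi,0))$. A critical point $z$ of $f$ is *dominant* if $0\le\varphi<\pi/2$ and $\operatorname{Re}f(z)=\Gamma(\eta)$.

The following proposition controls the whole boosted sphere.

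**Proposition 1.** *Let $x\ge0$, $\eta\in\mathbb R$, $p=\bar p$, and define $V(\cos\varphi)=\operatorname{Re}f(\varphi+i\eta)$ for $0\le\varphi\le\pi$. Then $V''<0$ on $(-1,1)$. Moreover, for some $\epsilon>0$ and with $t=\omega_0$,*
$$\operatorname{Re}F(\Lambda_\eta\omega)\le V(t)-\epsilon\Big[x\big(\sqrt{1-t^2}-\omega_1\big)+s^2\sum_{\mu=2}^P\omega_\mu^2+\sum_{\mu>P}\omega_\mu^2\Big].\tag{2}$$

*Proof.* Let $Y_j=\pi(j+\frac12)$, $j\in\mathbb Z$. The product formula for $\cosh$, with $\pm Y_j$ paired, gives
$$L(X,Y):=\ln|2\cosh(\sqrt X+iY)|=\ln2+\frac12\sum_j\ln\frac{X+(Y-Y_j)^2}{Y_j^2}.$$
Hence $L$ is strictly concave in $X\ge0$, and $\partial_XL$ has a positive lower bound on bounded sets.

Put $Y=\theta+\beta st$ and $X^*=(x+\beta c\sqrt{1-t^2})^2$, so that $V(t)=\beta ct+L(X^*,Y)$. Each $X^*+(Y-Y_j)^2$ is positive on $(-1,1)$, with second derivative at most $-2\beta^2(c^2-s^2)=-2\beta^2$. Its logarithm therefore has negative second derivative, which proves $V''<0$.

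All the numbers $h+\beta a\cdot\Lambda_\eta\omega$ have imaginary part $Y$. The $\bar p$-average of their squared real parts is $X=(x+\beta c\omega_1)^2+\beta^2\sum_{\mu=2}^P\omega_\mu^2$. Jensen's inequality gives $\operatorname{Re}F\le\beta ct+L(X,Y)$, and (2) follows from
$$X^*-X=2x\beta c\big(\sqrt{1-t^2}-\omega_1\big)+\beta^2s^2\sum_{\mu=2}^P\omega_\mu^2+\beta^2c^2\sum_{\mu>P}\omega_\mu^2.\qquad\square$$

**Remark 1.** Any critical point of $f$ with $0<\varphi<\pi/2$ is thus dominant. Suppose in addition that $x>0$, or $\eta\ne0$, or $P=1$. By (2), $\operatorname{Re}F\circ\Lambda_\eta$ is then maximal only at $(\cos\varphi,\sin\varphi,0)$ and, if $x=0$, at $(\cos\varphi,-\sin\varphi,0)$. Its Hessian there is negative definite (use $\sqrt{1-t^2}-\omega_1\ge|y|^2/2$). These are critical points of $F\circ\Lambda_\eta$ itself, since at $p=\bar p$ this function is even in each $y_\mu$.

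The function $\Gamma$ is convex by Hadamard's three-lines theorem, and
$$\Gamma(\eta)\ge V(0)\ge\tfrac12\ln\big[4\sinh^2(\beta\cosh\eta)+4\cos^2\theta\big].\tag{3}$$
So the minimum defining $\alpha^+$ is attained, and $\alpha^+$ is continuous in $(\beta,h)$. At a dominant point, $\Gamma(\eta')\ge\operatorname{Re}f(\varphi+i\eta')=\Gamma(\eta)+O((\eta'-\eta)^2)$. By convexity, $\operatorname{Re}f(z)=\alpha^+(h)$ there.

**Remark 2.** We call a quantity *negligible* near $h_0$ if, for some $\epsilon>0$, it is $O(e^{N(\alpha^+(h_0)-\epsilon)})$ uniformly for $(h,p)$ near $(h_0,\bar p)$. Boost the sphere through a dominant point for $h_0$. The part of (1) outside fixed neighbourhoods of the maximizers is negligible, by continuity of $e^{\operatorname{Re}F}$ and Cauchy's estimates in $\beta$. Inside those neighbourhoods,
$$\mathcal De^{NF}=N^{n+1}B_Ne^{NF},$$
where $B_N$ is holomorphic and converges uniformly to a positive multiple of $(\partial_\beta F)^{n+1}$. At the saddle, $\partial_\beta F=1/\cos z\ne0$. The Laplace method (Lemma A1) thus applies with a nonzero amplitude, and its factor $N^{-(d-1)/2}$ cancels $N^{n+1}$.

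**Proposition 2.** *For $x>0$, the self-consistency equation*
$$M=\tanh\Big(h+\frac{\beta M}{\sqrt{1+M^2}}\Big)\tag{4}$$
*has exactly one solution with $\operatorname{Re}M>0$, and*
$$\alpha^+(h)=\ln\Big|2\cosh\Big(h+\frac{\beta M}{\sqrt{1+M^2}}\Big)\Big|+\operatorname{Re}\frac{\beta}{\sqrt{1+M^2}}.\tag{5}$$
*The function $\alpha^+-x$ is harmonic in the disc $|\lambda|<1$, equals $\sqrt2\beta$ at $\lambda=0$, and is the locally uniform limit there of $N^{-1}\ln|e^{-Nh}Z_N^+|$. For $x=0$, a dominant point exists and $\limsup N^{-1}\ln|Z_N^+|\le\alpha^+$.*

*Proof.* The map $M=\tan z$ is conformal from the strip $0<\varphi<\pi/2$ onto the right half-plane, and $\operatorname{Re}\sin z>0$ in this strip. The right side of (4) equals $(1-\lambda e^{-2\beta\sin z})/(1+\lambda e^{-2\beta\sin z})$. For $|\lambda|<1$, it maps the half-plane into a compact subset of itself. By the Schwarz–Pick lemma it has a unique fixed point, which is attracting and hence holomorphic in $\lambda$.

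Equation (4) says that $f'(z)=0$, so $z$ is dominant. This gives (5). Harmonicity follows from
$$f(z)-h=\beta(\cos z+\sin z)+\ln(1+\lambda e^{-2\beta\sin z}).$$
Remarks 1 and 2 give the convergence near any $\lambda\ne0$. They apply in the same way at $\lambda=0$, where $F-h=\beta(\omega_0+\omega_1)$ has a single nondegenerate maximum on the real sphere.

As $x\downarrow0$, (3) and $\Gamma(\eta)\le\Gamma(0)$ keep $\eta$ bounded. Any limit point of $z$ is critical and has $\operatorname{Re}f(z)=\Gamma(\eta)$. It cannot have $\varphi=\pi/2$, since $\tanh(i\theta+\beta c)$ has positive real part. So it is dominant. The last bound follows from (2) and Cauchy's estimates. $\square$

### B. The negative branch

**Proposition 3.** *For $0\le\theta\le\pi/2$, let*
$$\alpha^-(\theta)=\max_{0\le k\le\theta}\Big[\ln2\cos(\theta-k)-\sqrt{\beta^2+k^2}\Big].\tag{6}$$
*Then $N^{-1}\ln|Z_N^-(i\theta)|\le\alpha^-(\theta)+o(1)$ uniformly in $\theta$. For $0<\theta<\pi/2$, the left side converges to $\alpha^-(\theta)$.*

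*Proof.* Start from $e^{-\beta R}=\int_0^\infty\beta(2\pi t^3)^{-1/2}e^{-\beta^2/2t-tR^2/2}dt$ and Fourier transform the Gaussian in $N\mathbf m$. This gives
$$Z_N^-(i\theta)=\int_{\mathbb R^P}J_N(\mathbf k)\prod_a\big(2\cos(\theta+a\cdot\mathbf k)\big)^{Np_a}d\mathbf k.$$
With $r=\sqrt{\beta^2+\mathbf k^2}$ and the modified Bessel function $\mathsf K$, the kernel is
$$J_N=2\beta\Big(\frac N{2\pi r}\Big)^{(P+1)/2}\mathsf K_{(P+1)/2}(Nr)\asymp N^{P/2}r^{-P/2-1}e^{-Nr}.$$

Put $\delta=\pi/2-\theta$. The function $T(q)=\ln\sin\min(\sqrt q,\pi/2)$ is concave and nondecreasing, and $\ln|\sin t|\le T(t^2)$. Hence
$$\sum_a\bar p_a\ln|\sin(\delta-a\cdot\mathbf k)|\le T(|\delta e_1-\mathbf k|^2)\le T((\delta+|\mathbf k|)^2).$$
The upper bound follows, because $e^{-r}\prod_a|2\cos(\theta+a\cdot\mathbf k)|^{p_a}$ is jointly continuous and decays exponentially in $\mathbf k$.

For $0<\theta<\pi/2$, the maximizer $k$ in (6) is unique and interior. The exponential rate of the integrand is then maximal only at $\mathbf k=-ke_1$. All the cosines are positive near that point, so there is no cancellation and the lower bound follows. $\square$

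### C. The threshold

**Definition 4.** Let $\Delta(\beta)=\min_{0\le\theta\le\pi/2}[\alpha^+(i\theta)-\alpha^-(\theta)]$. This function does not depend on $P$.

**Proposition 4.** *$\Delta$ is continuous and strictly increasing, and it has a zero $\beta_*\in(1/4,1/e]$.*

*Proof.* Both rates are continuous. For $x>0$ we have $\partial_\beta\alpha^+=\operatorname{Re}(1/\cos z)>0$, so $\alpha^+(i\theta)$ is nondecreasing in $\beta$, while $\alpha^-$ is strictly decreasing.

With $r=\sqrt{\beta^2+k^2}$, the Cauchy–Schwarz inequality gives $\cos(\theta-k)\le\cos\theta+k\le(r/\beta)\sqrt{\cos^2\theta+\beta^2}$. By (3), $\Delta\ge\min_r[r-\ln(r/\beta)]\ge1+\ln\beta$.

For $\theta=\pi/2$ and $\eta=0$ we have $V(t)\le\ln(2\sinh\beta)+\beta t-t^2/2$. At $\beta=1/4$ this gives $\alpha^+<-0.6$, whereas $k=\pi/4$ gives $\alpha^->-0.5$. $\square$

A numerical evaluation, not used below, gives $\beta_*\approx0.30$. We now have all the ingredients of our first result.

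**Theorem 1.** *For every fixed $P$, the following holds almost surely.*

*(i) If $\beta<\beta_*$, there is $\epsilon>0$ such that, for all large $N$, at least $\epsilon N$ zeros of $Q_N$ are at distance at least $\epsilon$ from the unit circle.*

*(ii) If $\beta>\beta_*$, then $N^{-1}\ln|Z_N(h)|$ converges to (5) for $x>0$, and the largest distance of a zero from the circle tends to $0$. The empirical law $\nu_N$ of the zeros converges to the law $\nu$ on the circle determined by $M=\int\frac{\lambda'+\lambda}{\lambda'-\lambda}\,d\nu(\lambda')$ for $|\lambda|<1$.*

*Proof.* (ii) The function $N^{-1}\ln|e^{-Nh}Z_N^-|-(\alpha^+-x)$ is subharmonic in the disc. By Proposition 3 and symmetry, it is at most $-\Delta/2$ on the circle for large $N$. The maximum principle and evenness in $h$ give
$$|Z_N^-(h)|\le e^{N(\alpha^+(h)-\Delta/2)}\qquad\text{for all }h.\tag{7}$$
So $N^{-1}\ln|Q_N|\to\alpha^+-x$ locally uniformly in the disc, and compact subsets of the disc are eventually free of zeros. Differentiating in $h$ identifies $\nu$.

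(i) We have $|e^{-Nh}Z_N^-|\le e^{-\beta N}(1+|\lambda|)^N$, so the same convergence still holds near $\lambda=0$. By inversion symmetry, the zeros stay in a fixed annulus.

If (i) fails, a subsequence of $\nu_N$ converges to a law $\nu$ carried by the circle. Put $U(\lambda)=\sqrt2\beta+\int\ln|\lambda-\lambda'|\,d\nu(\lambda')$. The leading coefficient of $Q_N$ is $Q_N(0)$. Hence, along the subsequence, $\limsup N^{-1}\ln|Q_N|\le U$ everywhere, with convergence to $U$ near $0$. By harmonicity, $U=\alpha^+-x$ in the whole open disc.

For $|\lambda|=|\lambda'|=1$ we have $|r\lambda-\lambda'|^2\ge r|\lambda-\lambda'|^2$. Letting $r\uparrow1$ gives $U\le\alpha^+$ on the circle. But $\Delta<0$, so $\alpha^-(\theta)>\alpha^+(i\theta)$ for some $\theta\in(0,\pi/2)$. There $N^{-1}\ln|Q_N|\to\alpha^-(\theta)$ by Propositions 2 and 3, a contradiction. $\square$

## III. Expression of the number of zeros off the circle

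Theorem 1(ii) places the zeros near the circle. We now show that almost all of them lie exactly on it. In Secs. III A and III B we assume $\beta>\beta_*$, so that $Z_N^-$ is negligible by (7).

### A. Away from the points $\lambda=\pm1$

Suppose that, along a subsequence, there are zeros $h_N=x_N+i\theta_N\to h_0=i\theta_0$ with $x_N>0$. Let $z=\varphi+i\eta$ be a dominant point for $h_0$, and put $M=\tan z$. We exclude three cases.

**Two saddles: $\varphi>0$, with $\eta\ne0$ or $P=1$.** By Remarks 1 and 2,
$$Z_N(h)=G(h)+\overline{G(-\bar h)}+\text{negligible},\qquad G=A_Ne^{N\Phi(h,p)}.$$
Here $A_N$ converges uniformly to a nonvanishing function, $\partial_h\Phi(h_0,\bar p)=M$, and $\operatorname{Re}M>0$. At a zero, the ratio of the moduli of the two main terms tends to one, which forces $Nx_N\to0$. Along a further subsequence,
$$\frac{Z_N(i\theta_N+w/N)}{|G(i\theta_N)|}\to e^{Mw+i\phi}+e^{-\bar Mw-i\phi}$$
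locally uniformly, for some real $\phi$. The limit has only simple zeros, yet the two distinct zeros $w=\pm Nx_N$ merge. This contradicts Hurwitz's theorem.

**One saddle: $\varphi=0$ and $f''(z)\ne0$.** By Proposition 1, the only maximizer is $\omega=(1,0,\dots,0)$. Use the coordinates $\omega=(\sqrt{1-|y|^2}\cos\varphi,\sqrt{1-|y|^2}\sin\varphi,y)$. The Hessian of $F\circ\Lambda_\eta$ is real and diagonal. Its $\varphi$ entry is
$$f''(z)=-\beta/c+\beta^2c^2(1-M^2)\le0,\qquad 1-M^2=1+\tanh^2\eta.$$
Its $y_\mu$ entries are $f''(z)-\beta^2s^2(1-M^2)$ for $\mu\le P$ and $-\beta/c$ for $\mu>P$. All entries are negative, so by Lemma A1 a neighbourhood of $h_0$ is eventually free of zeros.

**Coalescing saddles: $\varphi=0$, $f''(z)=0$ and $\eta\ne0$.** The $y$ entries are still negative. Integrating over $y$ by Lemma A1 leaves a one-dimensional integral with a phase $\tilde f(z,h,p)$, equal to $f$ at $p=\bar p$.

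Locally, $f'$ is a nonvanishing multiple of $h-H(z)$, where $H(z)=\operatorname{artanh}(\tan z)-\beta\sin z$. The function $H'(i\eta)=1/\cosh2\eta-\beta\cosh\eta$ has nonzero derivative for $\eta\ne0$, so $f'''(z)\ne0$. Up to an additive constant, $\tilde f(-\bar z,-\bar h,p)=\overline{\tilde f(z,h,p)}$, and in particular $f'''(z)$ is imaginary.

We can therefore choose the normal form $\tilde f=f_0+i(t^3/3+\zeta t)$ of Lemma A2 with $\partial_zt$ real at the base point. The endpoints of the path are close in argument to the real $t$ axis and have smaller $\operatorname{Re}f$ than the saddle. They thus lie in the two sectors required by that lemma.

The identity $i\,\partial_h\zeta\,\partial_zt=\partial_h\partial_zf=\beta c(1-M^2)$ shows that $\partial_h\zeta$ is imaginary and nonzero at the base point. Also, $16\zeta^3/9$ is the squared difference of the two critical values. So $\zeta(h,p)$ and $\overline{\zeta(-\bar h,p)}$ have equal cubes and equal $h$-derivatives at the base point, and hence coincide. Consequently $w=N^{2/3}\zeta(h,p)$ is a local coordinate in which the mirror symmetry is complex conjugation.

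By Lemma A2, $Z_N$ is a nonvanishing multiple of $\operatorname{Ai}(w)+o(\mathcal E(w))$ as $N\to\infty$ and $h\to h_0$. Therefore $w(h_N)$ lies in one of the discs of that lemma. By Rouché's theorem, this disc contains exactly one zero. The disc is symmetric, so that zero is real, contradicting $x_N>0$.

Two possibilities remain.

- We may have $z=0$ and $f''(0)=\beta^2-\beta=0$. This means $\lambda=1$ and $\beta=1$.
- We may have $P\ge2$ and $z=\varphi>0$ real. Then $\tanh(i\theta_0+\beta\sin\varphi)=\tan\varphi$ is real, so $\lambda=\pm1$. Moreover $\lambda=1$ requires $\beta>1$.

We have thus reached the following statement.

**Theorem 2.** *Let $\beta>\beta_*$ and let $P$ be fixed. Almost surely, zeros off the unit circle can accumulate only at $\lambda=-1$ and, if $\beta\ge1$, at $\lambda=1$. If $P=1$, then $K_N=0$ for all large $N$.*

*Proof.* Only the case $P=1$, $\beta=1$ is left. For $P=1$ we have $Q_N=\sum_j\binom Nje^{\beta R_j}\lambda^j$, with $R_j$ independent of $\beta$. Apply Lemma A3 to two copies of this polynomial at $\beta=1/2>\beta_*$. $\square$

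### B. Near the points $\lambda=\pm1$

Let $P\ge2$ and $\beta\ne1$. The exceptional points are $h_0=i\theta_0$ with $\theta_0\in\Theta$, where $\Theta=\{\pi/2\}$ for $\beta<1$ and $\Theta=\{0,\pi/2\}$ for $\beta>1$. At these points all the patterns compete.

**Definition 5.** Let $\ell(u)=\ln2\cosh u$ if $\theta_0=0$, and $\ell(u)=\frac12\ln(4\sinh^2u)$ if $\theta_0=\pi/2$. Let $u,M>0$ solve $M=\ell'(u)$, $u=\beta M/\sqrt{1+M^2}$. Set
$$v=1-M^2,\quad\kappa=\frac Mu-v,\quad\kappa'=\kappa+\frac{M^3}u,\quad b=\frac{M^2}{u\kappa},\quad\gamma=\frac{v^2}2\Big(\frac1\kappa-\frac1{\kappa'}\Big).$$
With $q_{\mu\nu}=N^{-1}\sum_i\xi_i^\mu\xi_i^\nu$, $g_{\mu\nu}=\sqrt Nq_{\mu\nu}$ and $\chi_\mu=N\theta_0q_{1\mu}\in\frac\pi2\mathbb Z$, set
$$W_\mu=\exp\Big(\frac{M^2}{2\kappa}\sum_{\nu\ne\mu}g_{\mu\nu}^2\Big),\qquad\rho_N(\tau)=e^{-\gamma\tau^2}\sum_{\mu=2}^P\frac{W_\mu}{W_1}\cos(bg_{1\mu}\tau+\chi_\mu).$$

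The solution $(u,M)$ exists by the intermediate value theorem and is unique by Proposition 1. In both cases $v=\ell''(u)\ne0$ and $\ell'(u)/u>\ell''(u)$, so $\kappa,b,\gamma>0$.

The vector $\sqrt N(p-\bar p)$ converges in law, and the $g_{\mu\nu}$, $\mu<\nu$, converge to independent standard Gaussians. The remaining claims concern only laws at each $N$. By Skorokhod's representation, we may therefore assume that $\sqrt N(p-\bar p)$ converges almost surely, and we fix a realization. Along subsequences on which the $e^{i\chi_\mu}$ are constant, $\rho_N$ converges uniformly to an analytic function $\rho$ with $\rho(\pm\infty)=0$.

We use the real sphere, with coordinates $\mathbf u=\beta(\omega_1,\dots,\omega_{d-1})$. Equality in the Jensen step of Proposition 1 requires $(a\cdot\omega)^2$ to be independent of $a$. Hence the maximizers at $(h_0,\bar p)$ are exactly the $2P$ points $\mathbf u=\pm ue_\mu$, $\mu\le P$, of the upper hemisphere. Near them, for $h=h_0+k$,
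$$e^{NF}=e^{\pm i\chi_\mu}\exp N\Big[\sqrt{\beta^2-\mathbf u^2}+\sum_ap_a\ell(k+a\cdot\mathbf u)\Big].$$
At $k=0$, $p=\bar p$, the Hessian of the bracket is diagonal. Its entries are $-\kappa'$ along $e_\mu$, $-\kappa$ along the other patterns, and $-M/u$ in the remaining directions. Since $\ell$ is even, Lemma A1 gives
$$Z_N(h_0+k)=\sum_{\mu,\pm}e^{\pm i\chi_\mu}G_\mu(\pm k)+\text{negligible},\qquad G_\mu=A_{N,\mu}e^{N\Phi_\mu(k,p)}.\tag{8}$$
The $G_\mu$ are integrals over congruent neighbourhoods and are real for real $k$. By symmetry, the amplitudes have a common positive limit at $(0,\bar p)$.

At $\mathbf u=ue_\mu$ the bracket equals $\alpha^+(h_0)+Mq_{1\mu}k+vk^2/2+O(|k|^3)$. To first order, its derivative along $e_\nu$, $\nu\le P$, is $M(q_{\mu\nu}-\delta_{\mu\nu})+vk\delta_{1\nu}$. Completing the square gives, up to $O(|k|^3+|p-\bar p|^3)$,
$$\begin{aligned}\Phi_1&=\alpha^+(h_0)+Mk+\tfrac12(v+v^2/\kappa')k^2+N^{-1}\ln W_1,\\ \Phi_\mu&=\alpha^+(h_0)+bq_{1\mu}k+\tfrac12(v+v^2/\kappa)k^2+N^{-1}\ln W_\mu\qquad(\mu\ge2).\end{aligned}\tag{9}$$
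For small $k=x+i\vartheta$ with $x\ge0$, using also $|G_1(-k)|=|G_1(-\bar k)|$, we get
$$\Big|\frac{G_1(-k)}{G_1(k)}\Big|\le Ce^{-NMx},\qquad\Big|\frac{G_\mu(\pm k)}{G_1(k)}\Big|\le Ce^{-N(Mx+\gamma\vartheta^2)/2}\quad(\mu\ge2).$$
Thus all zeros near $h_0$ have $|x|=O(1/N)$. Furthermore, suppose $\vartheta_N\to0$ and $\sqrt N\vartheta_N\to\tau\in[-\infty,\infty]$. Along a subsequence on which the phase of $e^{i\chi_1}G_1(i\vartheta_N)$ tends to some $\phi$, these bounds and (9) give
$$\frac{Z_N(h_0+i\vartheta_N+w/N)}{2|G_1(i\vartheta_N)|}\to\cosh(Mw+i\phi)+\rho(\tau)\tag{10}$$
locally uniformly in $w$. The limit has two zeros per period $2\pi i/M$. They are simple and imaginary if $|\rho(\tau)|<1$, double and imaginary if $|\rho(\tau)|=1$, and off the axis if $|\rho(\tau)|>1$. This yields the count.

**Theorem 3.** *Let $\beta>\beta_*$, $\beta\ne1$, and let $P\ge2$ be fixed. Then, in probability,*
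$$\frac{K_N}{\sqrt N}-\sum_{\theta_0\in\Theta}\frac M\pi\,\operatorname{Leb}\{\tau\in\mathbb R:|\rho_N(\tau)|>1\}\to0,\tag{11}$$
*where $M$ and $\rho_N$ depend on $\theta_0$ as in Definition 5. In particular $K_N/\sqrt N$ is tight. Moreover:*

*(i) if $P=2$, then $\mathbb P(K_N=0)\to1$;*

*(ii) if $P\ge3$, there is $\epsilon>0$ such that both $\mathbb P(K_N=0)$ and $\mathbb P(K_N\ge\epsilon\sqrt N)$ exceed $\epsilon$ for all large $N$.*

*Proof.* By (10), Hurwitz's theorem and mirror symmetry, off-axis zeros can accumulate only at values of $\tau$ with $|\rho(\tau)|\ge1$. This set is bounded, and $\{|\rho|=1\}$ is finite.

Fix $D>0$. Let $n_N(\tau)$ count the off-axis zeros near $h_0$ with $0\le N\vartheta-\sqrt N\tau\le D$. Their total number is $(\sqrt N/D)\int n_N\,d\tau$. By (10), the functions $n_N$ are uniformly bounded and have uniformly bounded support. Whenever $|\rho(\tau)|\ne1$, eventually
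$$n_N(\tau)=\frac{DM}\pi\,\mathbf 1\{|\rho(\tau)|>1\}+O(1),$$
with an absolute constant. Letting $N\to\infty$ and then $D\to\infty$ proves (11).

(ii) Take all $g_{1\mu}$ equal and large, and the other $g_{\mu\nu}$ zero. Then $W_1>\sum_{\mu\ge2}W_\mu$ for each $\theta_0\in\Theta$. This persists on an open set of limiting values of $g$. On that set $\sup|\rho|<1$, so eventually $K_N=0$.

Next take the $g_{1\mu}$ positive and distinct, and all other $g_{\mu\nu}$ equal to $r$. For each of the finitely many choices of phases, $\rho$ is a fixed nonzero function multiplied by $e^{(P-2)M^2r^2/2\kappa}$. For large $r$ we get $\sup|\rho|>2$, again on an open set. Both open sets have positive Gaussian probability.

(i) Here $W_1=W_2$, so $|\rho(\tau)|\le e^{-\gamma\tau^2}$. Suppose there are off-axis zeros $h_0+x_N+i\vartheta_N\to h_0$. Then (10) forces
$$Nx_N\to0,\qquad\tau=0,\qquad\rho_0:=\rho(0)=e^{i\chi_2}=\pm1,\qquad e^{i\phi}=-\rho_0.$$
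The limit in (10) is $\rho_0(1-\cosh Mw)$. A small disc about $w=0$ therefore contains only the mirror pair of zeros, and $Z_N$ has the sign of $\rho_0$ on its whole imaginary diameter.

The phase of $e^{i\chi_1}G_1(i\vartheta)$ has derivative $(M+o(1))N$ and belongs to $\frac\pi2\mathbb Z$ at $\vartheta=0$. So the diameter contains a point $\vartheta'$ with $e^{i\chi_1}G_1(i\vartheta')=-\rho_0|G_1(i\vartheta')|$, and either $|\vartheta'|\ge1/(MN)$ or $\vartheta'=0$.

In the first case, exchanging $u_1$ and $u_2$ shows that $G_1(0)=G_2(0)$ exactly. The function $\ln|G_2(i\vartheta)/G_1(i\vartheta)|$ is even, with second derivative $-(2\gamma+o(1))N$. Hence $|G_2|\le(1-\epsilon/N)|G_1|$ at $i\vartheta'$, for some $\epsilon>0$. By (8), $Z_N$ has the sign of $-\rho_0$ there, a contradiction.

In the second case $e^{i\chi_1}=-e^{i\chi_2}$. So $\theta_0=\pi/2$, and the two patterns differ at an odd number of sites. Flipping the neurons at those sites preserves $\mathbf m^2$ and changes the sign of $e^{h_0Nm_1}$. Thus $Z_N(h_0)=0$, again a contradiction. $\square$

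### C. Comparison with the *classical* network

For $P\le2$ the classical couplings are nonnegative in our gauge, so $K^{\rm c}_N=0$ by [3]. For $P\ge3$ the two networks differ: the damping $\gamma$ comes from the curvature of the square root, and it vanishes in the classical case.

**Theorem 4.** *For every $\beta>0$ and every fixed $P\ge3$,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P(K_N^{\rm c}\ge\epsilon N)\ge1-\frac1P.$$

*Proof.* Up to a constant,
$$Z_N^{\rm c}(h)=\int_{\mathbb R^P}e^{-N\mathbf u^2/2\beta}\prod_a\big(2\cosh(h+a\cdot\mathbf u)\big)^{Np_a}d\mathbf u.$$
Take $h_0=i\pi/2$. By Jensen's inequality the maximizers are $\pm ue_\mu$, now with $u=\beta M$ and $M=\coth u$. Formulas (8) and (9) hold with $\kappa'=\kappa$, and with the new maximal value in place of $\alpha^+(h_0)$.

We need (9) more precisely for $k=i\vartheta$. At $p=\bar p$ the exponent is $\sum_a\bar p_af_{\rm c}(a\cdot\mathbf u)$, where $f_{\rm c}(U)=-U^2/2\beta+\ell(i\vartheta+U)$. Let $U$ be the critical point of $f_{\rm c}$ near $u$. Then $-\bar U$ is critical too, with the conjugate value. The saddles near $ue_1$ and $ue_\mu$ are therefore
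$$Ue_1\qquad\text{and}\qquad i(\operatorname{Im}U)e_1+(\operatorname{Re}U)e_\mu,$$
with values $f_{\rm c}(U)$ and $\operatorname{Re}f_{\rm c}(U)$.

The terms of first order in $p-\bar p$ are respectively $0$ and $iq_{1\mu}\psi(\vartheta)$, where $\psi=\operatorname{Im}\ell(i\vartheta+U)$. By (9), $\psi'(0)=b\ne0$, and the second-order terms are $N^{-1}(\ln W_\mu+O(|\vartheta|))$. Hence, for *every* sequence $\vartheta_N\to0$, (10) holds with $\rho(\tau)$ replaced by a subsequential limit of $\tilde\rho_N(\vartheta_N)$, where
$$\tilde\rho_N(\vartheta)=\sum_{\mu\ge2}\frac{W_\mu}{W_1}\cos\big(\sqrt Ng_{1\mu}\psi(\vartheta)+\chi_\mu\big).$$

Suppose that in the limit $\sum_{\mu\ge2}W_\mu/W_1>1+2\epsilon$ for some $\epsilon>0$. By Hurwitz's theorem there are $\delta,C>0$ with the following property for large $N$: whenever $|\vartheta|\le\delta$ and $\tilde\rho_N(\vartheta)>1+\epsilon$, an off-axis zero lies within $C/N$ of $h_0+i\vartheta$. Otherwise a sequence $\vartheta_N\to0$ would contradict (10). Shrink $\delta$ so that $\psi'\ne0$ on $[-\delta,\delta]$.

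The limits of the $g_{1\mu}$ are almost surely rationally independent. For $\vartheta$ uniform in $[-\delta,\delta]$, the $P-1$ angles in $\tilde\rho_N$ then become uniform on the torus, since integration by parts shows that each nontrivial Fourier coefficient tends to zero. So the measure of $\{|\vartheta|\le\delta:\tilde\rho_N>1+\epsilon\}$ is bounded below, and $\liminf K_N^{\rm c}/N>0$.

Finally, the $P$ events $\{W_\nu\ge\sum_{\mu\ne\nu}W_\mu\}$ for the limiting weights are equally likely, and they are disjoint when $P\ge3$. Each has probability at most $1/P$, and Fatou's lemma concludes the proof. $\square$

## IV. Conclusions and outlooks

For a fixed number of patterns, the square root affects the Lee–Yang zeros in two opposite ways. For $\beta<\beta_*$, deep in the ergodic phase, its negative branch dominates at some imaginary fields and drives a positive fraction of the zeros away from the circle. For $\beta>\beta_*$, $\beta\ne1$, its curvature favours the cued pattern and leaves at most order $\sqrt N$ exceptions. The classical network with $P\ge3$ has order $N$ exceptions with asymptotic probability at least $1-1/P$.

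We have not treated $\beta=\beta_*$, the count of exceptions at $\beta=1$ for $P\ge2$, or a number of patterns growing with $N$. It would also be interesting to determine where the zeros accumulate for $\beta<\beta_*$.

## Appendix A: three standard tools

**Lemma A1** (Laplace method with parameters [10, §2]). *Let $F(y,\mathsf a)$ and $B_N(y,\mathsf a)$ be holomorphic near $(0,\mathsf a_0)$, with $y\in\mathbb C^m$ and $B_N\to B$ uniformly. Suppose that, at this point, $\nabla_yF=0$ and $\operatorname{Re}\nabla_y^2F$ is negative definite. Then, for every small real ball about $0$ and all $\mathsf a$ near $\mathsf a_0$,*
$$\int B_Ne^{NF}dy=N^{-m/2}A_N(\mathsf a)e^{N\Phi(\mathsf a)}.$$
*Here $\Phi$ is the value of $F$ at the nearby complex critical point. The $A_N$ are holomorphic and converge uniformly to $(2\pi)^{m/2}B\det(-\nabla_y^2F)^{-1/2}$, evaluated at that point.*

**Lemma A2** (coalescing saddles [11, 12]). *Let $\tilde f(z,\mathsf a)$ and $B_N(z,\mathsf a)$ be holomorphic near $(z_0,\mathsf a_0)$, with $B_N\to B$ uniformly. Suppose that, at this point, $B\ne0$ and $\partial_z\tilde f=\partial_z^2\tilde f=0\ne\partial_z^3\tilde f$. Then a holomorphic change of variable $t(z,\mathsf a)$, determined up to a cube root of unity, gives*
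$$\tilde f=f_0(\mathsf a)+i\big(t^3/3+\zeta(\mathsf a)t\big),\qquad\zeta(\mathsf a_0)=0.$$
*Consider a short fixed path joining the sectors $2\pi/3<\arg t<\pi$ and $0<\arg t<\pi/3$. As $N\to\infty$ and $\mathsf a\to\mathsf a_0$,*
$$\int B_Ne^{N\tilde f}dz=CN^{-1/3}e^{Nf_0}\big[\operatorname{Ai}(w)+o(\mathcal E(w))\big],$$
*where $C\ne0$, $w=N^{2/3}\zeta$ and $\mathcal E(w)=(1+|w|)^{-1/4}|e^{-\frac23w^{3/2}}|$, with the principal branch.*

*The zeros $w_j$ of $\operatorname{Ai}$ are real and simple. For small $r>0$, the discs $|w-w_j|<r|w_j|^{-1/2}$ are disjoint, and $|\operatorname{Ai}|/\mathcal E$ has a positive lower bound outside them.*

**Lemma A3** (Grace–Szegő [13, Ch. 3]). *If $\sum_j\binom Njc_j\lambda^j$ and $\sum_j\binom Njc_j'\lambda^j$ have degree $N$ and all their zeros on the unit circle, then so does $\sum_j\binom Njc_jc_j'\lambda^j$.*

## References

[1] A. Barra, M. Beccaria, A. Fachechi, *A relativistic extension of Hopfield neural networks via the mechanical analogy*, arXiv:1801.01743.

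[2] E. Agliari, A. Barra, M. Notarnicola, *The relativistic Hopfield network: rigorous results*, arXiv:1810.12160.

[3] T. D. Lee, C. N. Yang, Phys. Rev. **87**, 410 (1952).

[4] M. Suzuki, M. E. Fisher, J. Math. Phys. **12**, 235 (1971).

[5] J. Liu, A. Sinclair, P. Srivastava, J. Stat. Phys. **174**, 287 (2019).

[6] D. Ruelle, *Characterization of Lee–Yang polynomials*, Ann. of Math. **171**, 589 (2010).

[7] Z. Kabluchko, *Lee–Yang zeroes of the Curie–Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow*, arXiv:2203.05533.

[8] M. Biskup, C. Borgs, J. T. Chayes, L. J. Kleinwaks, R. Kotecký, Commun. Math. Phys. **251**, 79 (2004).

[9] C. Külske, *Metastates in disordered mean-field models: random field and Hopfield models*, J. Stat. Phys. **88**, 1257 (1997).

[10] J. Sjöstrand, *Singularités analytiques microlocales*, Astérisque **95** (1982).

[11] C. Chester, B. Friedman, F. Ursell, Proc. Cambridge Philos. Soc. **53**, 599 (1957).

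[12] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press (1974).

[13] Q. I. Rahman, G. Schmeisser, *Analytic Theory of Polynomials*, Oxford University Press (2002).
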